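# Facets of the DR-AOV polytope for routing and spectrum allocation: exact conditions and sharp bounds on the number of slots

Claude

*Autonomous unpublished manuscript*

**Abstract**

The routing and spectrum allocation (RSA) problem asks for a path and an interval of frequency slots for every demand in an optical network. Let $s_{\min}$ be the least feasible number of slots and $\Delta$ the largest volume of a demand. Bertero and Marenco stated sufficient conditions for the single and double clique inequalities to induce facets of the DR-AOV polytope, with at least $s_{\min}+3\Delta$ and $s_{\min}+4\Delta$ slots, respectively. We show that these conditions need a correction, and replace them by a necessary and sufficient one. It holds from $s_{\min}+3\Delta-1$ and $s_{\min}+4\Delta-2$ slots on, and both bounds are best possible for every $\Delta\ge2$. More generally, we determine all facets containing the face of a lower bound on a first slot or of a precedence constraint. For this, $s_{\min}+4\Delta$ slots suffice if all volumes are equal, and $2s_{\min}+3\Delta$ suffice in general. We also lower the number of slots required by the known equation system from $s_{\min}+2\Delta$ to $s_{\min}+\Delta$ when the conflict graph is a forest.

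*Keywords:* routing and spectrum allocation; integer programming; facets

## 1. Introduction

The *routing and spectrum allocation* (RSA) problem models the assignment of bandwidth in flex-grid optical networks. An instance consists of a digraph $G=(V,E)$, a number $\bar s$ of slots, and a set $D$ of demands. Each $i\in D$ has a source $s(i)$, a different target $t(i)$ reachable from it, and a positive integer volume $v(i)$. Demand $i$ must receive a path from $s(i)$ to $t(i)$ and $v(i)$ consecutive slots of $\{0,\dots,\bar s-1\}$. Demands using a common arc must receive disjoint slots.

For fixed paths, RSA becomes *interval coloring*, or *chromatic scheduling*. Marenco and Wagler [8, 10] studied the corresponding polytopes and introduced facets based on covering cliques. Related inequalities occur in machine scheduling [4]. Polyhedral results and algorithms for other formulations of a constrained version of RSA appear in [3, 7].

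We consider the DR-AOV formulation of [1]. It has binary routing variables $y_{ie}$, binary precedence variables $x_{ij}$, and integer variables $l_i$ giving the first slot of each demand. Its constraints are

$$\sum_{e\in\delta^+(u)}y_{ie}-\sum_{e\in\delta^-(u)}y_{ie}=\begin{cases}1&u=s(i)\\-1&u=t(i)\\0&\text{otherwise}\end{cases}\qquad \forall u\in V,\ i\in D,\tag{1}$$

$$x_{ij}+x_{ji}\ge y_{ie}+y_{je}-1\qquad\forall i\ne j,\ e\in E,\tag{2}$$

$$l_i+v(i)\le l_j+\bar s(1-x_{ij})\qquad\forall i\ne j,\tag{3}$$

$$0\le l_i\le\bar s-v(i)\qquad\forall i\in D.\tag{4}$$

Let $P=P(G,D,\bar s)$ be the convex hull of its solutions. Let $s_{\min}$ be the least $\bar s$ with $P\neq\emptyset$, and let $\Delta=\max_i v(i)$.

Bertero and Marenco [2] began the study of $P$. (The upper bound in (4) is printed there as $\bar s-1$, but their definition of a lightpath and their symmetry theorem require $\bar s-v(i)$.) Their Theorem 3 gives the equations of $P$ for $\bar s\ge s_{\min}+2\Delta$. Their Theorem 6 states that (3) induces a facet if $\bar s\ge s_{\min}+3\Delta$ and no two demands are forced to share an arc. Their Theorems 7 and 8 state that covering cliques yield single and double clique facets for $\bar s\ge s_{\min}+3\Delta$ and $\bar s\ge s_{\min}+4\Delta$, respectively.

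This work improves on these statements in four ways.

- The clique inequalities belong to a family with arbitrary coefficients, whose facets are governed by the vertices of an explicit polyhedron. This gives all facets containing the face of $l_d\ge0$ or of (3) whenever $\bar s\ge 2s_{\min}+3\Delta$, or the volumes are equal and $\bar s\ge s_{\min}+4\Delta$. Theorem 3 has more precise bounds.
- We characterize the facet-inducing single and double clique inequalities for $\bar s\ge s_{\min}+3\Delta-1$ and $\bar s\ge s_{\min}+4\Delta-2$, respectively (Theorem 4). Covering turns out to be insufficient, so Theorems 7 and 8 of [2] do not hold as stated.
- Neither of these two bounds can be lowered for any $\Delta\ge2$ (Theorem 5).
- For $\bar s\ge s_{\min}+\Delta$, every additional equation of $P$ comes from a circulation on the conflict graph (Theorem 1). This gives a tight lower bound on the dimension in a range left open in [2].

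The proofs use no result of [2]. Section 2 treats the equations of $P$. Section 3 treats its facets and the tightness of the bounds, and Section 4 lists open questions.

## 2. The DR-AOV polytope

We first set up a notation for building feasible solutions. A *route* of $i$ is a binary vector $y_i$ satisfying (1). Two routes are *disjoint* if they share no arc.

**Definition 1.** *A* layout *of $S\subseteq D$ of* width *$w$ gives each $i\in S$ a route and an integer interval $I_i=[l_i,r_i)\subseteq[0,w)$, where $r_i=l_i+v(i)$, so that demands with overlapping intervals have disjoint routes. We write $i\prec j$ if $r_i\le l_j$. The least width of a layout of $S$ is $f(S)$, with $f(\emptyset)=0$.*

A feasible solution is a layout of $D$ of width at most $\bar s$, together with a vector $x$ subject to the following rules. If $i\not\prec j$, then $x_{ij}=0$. If $i\prec j$ and the routes share an arc, then $x_{ij}=1$. If $i\prec j$ and the routes are disjoint, then $x_{ij}$ is *free* to take either value. We identify a layout with the solution in which all free variables equal 1.

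Let $\Omega$ be a layout of $D$ of width $s_{\min}=f(D)$. Let $[i]$ be a layout of $\{i\}$ of width $v(i)$, with any route. If $i$ and $j$ have disjoint routes, let $[i,j]$ be a layout of width $\Delta$ in which both start at 0.

The *concatenation* $\Lambda_1\cdot\Lambda_2$ places $\Lambda_2$ after $\Lambda_1$, so the widths add. A star on a factor means that we delete from it the demands of the other factors, keeping its width. For example, $\Omega^*\cdot[i]$ moves $i$ to the end. The *mirror image* of a layout of width $w$ replaces each $l_i$ by $w-r_i$.

**Definition 2.** *Two demands are* adjacent *if they have no disjoint routes. The set of adjacent pairs is $L$, the* conflict graph *is $G_C=(D,L)$, and $N(i)$ is the neighborhood of $i$ in $G_C$. The set of arcs used by some route of $i$ is $E_i$.*

For $\bar s\ge s_{\min}+\Delta$, the layouts $\Omega^*\cdot[i,j]$ and $\Omega^*\cdot[i]$ show that $L$ and $E_i$ agree with the sets defined in [2] through feasible solutions. The polytope $P$ lies in the affine space $\mathcal E$ defined by (1) and

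$$x_{ij}+x_{ji}=1\qquad\forall ij\in L,\tag{5}$$

$$y_{ie}=0\qquad\forall i\in D,\ e\notin E_i.\tag{6}$$

The first lemma is a standard fact on flows.

**Lemma 1.** *A linear function of $y_i$ that is constant on the routes of $i$ is constant on $\mathcal E$.*

*Proof.* The polytope given by (1) and $0\le y_i\le1$ is integral [12]. Hence the affine hull of the routes is defined by (1) and the bounds that are tight on all routes. The tight lower bounds are (6).

Suppose $y_{ie}=1$ on all routes, and let $W$ be the set of nodes reachable from $s(i)$ without $e$. Then $t(i)\notin W$, and $e$ is the only arc leaving $W$. Summing (1) over $W$ gives $y_{ie}-\sum_{e'\in\delta^-(W)}y_{ie'}=1$. So no arc entering $W$ is in $E_i$, and $y_{ie}=1$ follows from (1) and (6). ∎

We study $P$ together with two kinds of faces.

**Definition 3.** *An* anchor *is a demand $R=(d)$ or an ordered pair $R=(d,d')$ of distinct demands. We set*

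$$\begin{array}{lll}g=l_d,&\rho=\Delta-1&\text{if }R=(d),\\ g=l_{d'}-l_d-v(d)+\bar s(1-x_{dd'}),\quad&\rho=2\Delta-2\quad&\text{if }R=(d,d'),\end{array}$$

*except that $\rho=1$ if $\Delta=1$ and $R$ is a nonadjacent pair. The face of $P$ induced by $g\ge0$ is $F_R$. For $R=\emptyset$ we set $F_R=P$ and $\rho=0$.*

**Lemma 2.** *There is a layout of $D$ of width $s_{\min}+\rho$ with $l_d=0$ if $R=(d)$, and with $l_{d'}=r_d$ if $R=(d,d')$.*

*Proof.* We start from $\Omega$. Let $R=(d)$. The demands with $l_i\ge l_d$ lie in $[l_d,s_{\min})$, and the others lie in $[0,l_d+\Delta-1)$. Concatenate these two groups in this order.

Let $R=(d,d')$, and suppose first that $I_d\cap I_{d'}=\emptyset$. After mirroring we may assume $d\prec d'$. The demands with $r_i\le r_d$ lie in $[0,r_d)$, and those with $l_i\ge l_{d'}$ lie in $[l_{d'},s_{\min})$. The rest lie in $[r_d-\Delta+1,\,l_{d'}+\Delta-1)$. Concatenating the three groups in this order gives width $s_{\min}+2\Delta-2$ and $l_{d'}=r_d$.

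If $I_d$ and $I_{d'}$ overlap, then $d$ and $d'$ are nonadjacent, so $\rho\ge\Delta$. The positive numbers $r_d-l_{d'}$ and $r_{d'}-l_d$ have sum at most $2\Delta$, and mirroring exchanges them. So we may assume $r_d-l_{d'}\le\Delta$. Shift $d'$ and all $i$ with $d'\prec i$ to the right by $r_d-l_{d'}$. This preserves every relation $\prec$ and does not move $d$. ∎

We use two hypotheses on the number of slots:

$$\text{(H1)}\quad\bar s\ge s_{\min}+\rho+2\Delta,\qquad\qquad\text{(H2)}\quad\bar s\ge s_{\min}+(|R|+1)\Delta.$$

**Lemma 3.** *Let $R$ be an anchor or empty, and assume (H1) or (H2). Let $\phi=\alpha^{\mathsf T}y+\beta^{\mathsf T}l+\gamma^{\mathsf T}x$ be constant on $F_R$. Then:*

*(a) $\alpha_i^{\mathsf T}y_i$ is constant on $\mathcal E$ for all $i\notin R$;*

*(b) $\beta_i=0$ for all $i\notin R$, and $\beta_d+\beta_{d'}=0$ if $R=(d,d')$;*

*(c) $\gamma_{ij}=0$ for all nonadjacent $i,j\notin R$;*

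*(d) under (H1), $\gamma_{ij}=\gamma_{ji}$ for all adjacent $i,j\notin R$.*

*Proof.* Under (H1), let $\Lambda$ be the layout of Lemma 2, or $\Omega$ if $R=\emptyset$. Otherwise let $\Lambda$ be $\Omega$, $[d]\cdot\Omega^*$ or $[d]\cdot[d']\cdot\Omega^*$, according to $R$. In all cases $\Lambda\in F_R$, and at least $\Delta$ slots remain after it. Under (H1), at least $2\Delta$ remain.

(a) The layout $\Lambda^*\cdot[i]$ belongs to $F_R$ for every route of $i$, and no other variable depends on this route. Apply Lemma 1.

(b) List the demands in an order compatible with $\prec$ in $\Lambda$. If $R=(d)$, put $d$ first. If $R=(d,d')$, list first the demands with $r_i\le r_d$, ending with $d$, and continue with $d'$.

Adding 1 to the variables $l_i$ of a final segment of the list, with $x$ and $y$ unchanged, preserves feasibility. The new solution is in $F_R$, unless the segment starts at $d$ for $R=(d)$, or at $d'$ for $R=(d,d')$. Thus $\beta$ sums to zero on all other final segments. Taking differences proves (b).

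(c), (d) Under (H1), both $\Lambda^*\cdot[i]\cdot[j]$ and $\Lambda^*\cdot[j]\cdot[i]$ lie in $F_R$. Comparing them gives (d). If $i$ and $j$ are nonadjacent, give them disjoint routes. Then $x_{ij}$ is free in the first layout, which gives (c).

It remains to prove (c) when only (H2) holds. If the routes of $i$ and $j$ in $\Omega$ are disjoint, then $x_{ij}$ is free in $\Lambda^*\cdot[j]$ with these routes. Otherwise we may assume $j\prec i$ in $\Lambda$, by mirroring $\Omega$. We have

$$\phi(\Lambda^*\cdot[i])+\phi(\Lambda^*\cdot[j])-\phi(\Lambda)-\phi(\Lambda^*\cdot[i,j])=0.$$

The terms in $y$ and $l$ cancel by (a) and (b). The terms in $x$ with at most one index in $\{i,j\}$ cancel in pairs. What remains is $\gamma_{ji}+\gamma_{ij}-\gamma_{ji}=\gamma_{ij}$. ∎

A *circulation* on $G_C$ is a vector $\gamma$, indexed by ordered adjacent pairs, with $\gamma_{ji}=-\gamma_{ij}$ and $\sum_{j\in N(i)}\gamma_{ij}=0$ for all $i$. The circulations form a space of dimension $\nu=|L|-|D|+\kappa$, where $\kappa$ is the number of components of $G_C$.

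**Theorem 1.** *Let $\bar s\ge s_{\min}+\Delta$. Every linear function that is constant on $P$ agrees on $\mathcal E$, up to a constant, with $\gamma^{\mathsf T}x$ for a circulation $\gamma$. Hence*

$$\dim\mathcal E-\nu\le\dim P\le\dim\mathcal E.$$

*If $\bar s\ge s_{\min}+2\Delta$, then $\operatorname{aff}P=\mathcal E$.*

The last assertion is the equation system of [2, Theorem 3], which we need below.

*Proof.* Apply Lemma 3 with $R=\emptyset$. Only the terms $\gamma_{ij}x_{ij}$ with $ij\in L$ remain, and by (5) we may assume $\gamma_{ji}=-\gamma_{ij}$. Comparing $[i]\cdot\Omega^*$ with $\Omega^*\cdot[i]$ gives $\sum_{j\in N(i)}\gamma_{ij}=0$. If $\bar s\ge s_{\min}+2\Delta$, then Lemma 3(d) gives $\gamma=0$. ∎

**Corollary 1.** *If $G_C$ is a forest and $\bar s\ge s_{\min}+\Delta$, then $\operatorname{aff}P=\mathcal E$. The condition on $G_C$ holds if $G$ arises from a 2-edge-connected graph by replacing each edge with two opposite arcs.*

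*Proof.* A forest has $\nu=0$. A 2-edge-connected graph has a strongly connected orientation [11]. Routing one demand in it and another in its reverse shows that $L=\emptyset$. ∎

The bound for forests cannot be lowered. For two demands of volume $\Delta$ on separate arcs, $\bar s<s_{\min}+\Delta$ forces $x=0$.

## 3. Valid inequalities

We now determine facets containing $F_R$ and then specialize the result to cliques. Throughout, $a(S)=\sum_{k\in S}a_k$ and $v(S)=\sum_{k\in S}v(k)$.

### 3.1. Facets containing an anchored face

**Definition 4.** *For an anchor $R$, define a set $A$ and functions $z_k$, $k\in A$, by*

$$\begin{array}{lll}A=D\setminus\{d\},&z_k=x_{kd}&\text{if }R=(d),\\ A=N(d)\cap N(d'),\quad&z_k=x_{dk}+x_{kd'}-x_{dd'}\quad&\text{if }R=(d,d').\end{array}$$

*Let $Q=\{a\in\mathbb R^A: a(S)\le f(S)\text{ for all }S\subseteq A\}$. The* width inequality *associated with $a\in\mathbb R^A$ is*

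$$g\ge\sum_{k\in A}a_kz_k.\tag{7}$$

**Proposition 1.** *For every $\bar s$, the inequalities $z_k\ge0$ and the inequalities (7) with $a\in Q$ are valid for $P$. In particular, $z=0$ on $F_R$.*

*Proof.* Consider a feasible solution, and let $\chi^S$ denote the incidence vector of $S$. If $R=(d)$, then $z=\chi^S$ for a set $S$ laid out in $[0,l_d)$. So $g\ge f(S)\ge a(S)$.

Let $R=(d,d')$. Each $k\in A$ is adjacent to both $d$ and $d'$, so $x_{dk}$ and $x_{kd'}$ are determined by $\prec$. If $x_{dd'}=1$, then $z=\chi^S$, where $S$ consists of the members of $A$ between $d$ and $d'$. Thus $g=l_{d'}-r_d\ge f(S)\ge a(S)$.

If $x_{dd'}=0$, then $z=\chi^{S_1}+\chi^{S_2}$, where $S_1$ lies after $d$ and $S_2$ lies before $d'$. Thus $g=(\bar s-r_d)+l_{d'}\ge f(S_1)+f(S_2)\ge a^{\mathsf T}z$.

Finally, the unit vectors belong to $Q$, so $g\ge z_k\ge0$. ∎

The next result shows that $F_R$ satisfies no further equations.

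**Theorem 2.** *Let $R$ be an anchor. Assume that (H1) holds, or that (H2) holds and $G_C-R$ has no edges. Then*

$$\operatorname{aff}F_R=\mathcal E\cap\{g=0,\ z=0\}.$$

*Proof.* The hypothesis gives $\bar s\ge s_{\min}+2\Delta$, and also $\bar s\ge s_{\min}+3\Delta-1$ if $|R|=2$. Let $\phi=\alpha^{\mathsf T}y+\beta^{\mathsf T}l+\gamma^{\mathsf T}x$ be constant on $F_R$. We must show that on $\mathcal E$ it is a linear combination of $1$, $g$ and the $z_k$.

By Lemma 3 and (5), the terms with no index in $R$ have a constant sum on $\mathcal E$, and we discard them. In $[d]\cdot\Omega^*$, respectively $[d]\cdot[d']\cdot\Omega^*$, the routes of the demands in $R$ are arbitrary. By Lemma 1 we may also discard the remaining terms in $y$.

Let $R=(d)$. If $k$ is not adjacent to $d$, then $x_{dk}$ is free in $[d]\cdot\Omega^*\cdot[k]$ for suitable routes, so $\gamma_{dk}=0$. If $k$ is adjacent to $d$, then $x_{dk}=1-x_{kd}$. Only $l_d$ and the $x_{kd}$ remain, as required.

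Let $R=(d,d')$. By Lemma 2 there is a layout $\Lambda'$ of width $s_{\min}+\Delta-1$ with $l_{d'}=0$. For every $k\notin R$, the layouts

$$[k]\cdot[d]\cdot\Lambda'^*\qquad\text{and}\qquad[d]\cdot\Lambda'^*\cdot[k]\tag{8}$$

belong to $F_R$. If $k\notin N(d)$, suitable routes make $x_{kd}$ free in the first and $x_{dk}$ free in the second. Hence $\gamma_{kd}=\gamma_{dk}=0$. Exchanging $d$ with $d'$ in this construction and taking mirror images gives $\gamma_{kd'}=\gamma_{d'k}=0$ if $k\notin N(d')$.

Next take $[d']\cdot\Omega^*\cdot[d]$, and move $d$ to the right until $r_d=\bar s$. This is a point of $F_R$ with $x_{dd'}=0$. If $dd'\notin L$, suitable routes make $x_{d'd}$ free in it, so $\gamma_{d'd}=0$. If $dd'\in L$, then $x_{d'd}=1-x_{dd'}$.

Using (5) and $\beta_d=-\beta_{d'}$, we can now write, up to a constant,

$$\phi=\beta_{d'}g+\mu x_{dd'}+\sum_{k\notin R}(p_kx_{dk}+q_kx_{kd'}),$$

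where $p_k=0$ for $k\notin N(d)$ and $q_k=0$ for $k\notin N(d')$. Comparing the two layouts (8) gives $p_k=q_k$. Therefore

$$\phi=\beta_{d'}g+\sum_{k\in A}p_kz_k+\mu'x_{dd'}$$

for some $\mu'$. Since $g$ and $z$ vanish on $F_R$, while $x_{dd'}$ takes both values there, $\mu'=0$. ∎

Put $m=\bar s-s_{\min}-\Delta$ if $R=(d)$, and $m=\bar s-s_{\min}-2\Delta+1$ if $R=(d,d')$. Let $Q_m\supseteq Q$ be the polyhedron defined by the constraints $a(S)\le f(S)$ with $f(S)\le m$. The hypothesis of Theorem 2 gives $m\ge\Delta$, and (H1) gives $m\ge2\Delta-1$.

**Theorem 3.** *Assume the hypothesis of Theorem 2.*

*(a) Each inequality $z_k\ge0$ induces a facet of $P$. Every other facet containing $F_R$ is induced by (7) for some $a\in\mathbb R^A$.*

*(b) Let $a\in Q$. If $a$ is a vertex of $Q_m$, then (7) induces a facet. If (7) induces a facet, then $a$ is a vertex of $Q$.*

*(c) Suppose also that all volumes are equal, or that $\bar s\ge2s_{\min}+2\Delta-1$. Then the facets containing $F_R$ are exactly those induced by $z_k\ge0$ for $k\in A$, and by (7) for the vertices $a$ of $Q$.*

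*Proof.* Let $C$ be the cone of pairs $(\lambda,a)$ such that $\lambda g-a^{\mathsf T}z\ge0$ on $P$. For $w\in\{m,\infty\}$, let

$$C_w=\{(\lambda,a):\lambda\ge0,\ a(S)\le\lambda f(S)\text{ for all }S\subseteq A\text{ with }f(S)\le w\}.$$

We claim that

$$C_\infty\subseteq C\subseteq C_m.\tag{9}$$

The first inclusion is Proposition 1. For the second, let $\Gamma$ be a layout of $S\subseteq A$ of width $w\le m$. If $R=(d)$, take $\Gamma\cdot[d]\cdot\Omega^*$. If $R=(d,d')$, take $[d]\cdot\Gamma\cdot\Lambda'^*$, with $\Lambda'$ as in (8). In this second layout the members of $A\setminus S$ follow $d'$, because they are adjacent to it. In both cases we obtain a point of $P$ with $g=w$ and $z=\chi^S$. The choices $w=f(S)$ and $(S,w)=(\emptyset,1)$ prove (9).

All singletons occur in the definition of $C_m$, so $C_m$ contains no line. By (9), distinct pairs $(\lambda,a)$ therefore give distinct functions on $P$. By Theorems 1 and 2, $C$ represents exactly the affine functions on $\operatorname{aff}P$ that are nonnegative on $P$ and vanish on $F_R$. These form a face of the cone of all nonnegative affine functions on $P$, whose extreme rays correspond to the facets [12]. So the facets containing $F_R$ correspond to the extreme rays of $C$.

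By (9), the face $\lambda=0$ of $C$ is $\{(0,a):a\le0\}$. Its extreme rays give the inequalities $z_k\ge0$, and every other ray can be scaled to $\lambda=1$. This proves (a).

The pair $(1,a)$ spans an extreme ray of $C_m$ exactly when $a$ is a vertex of $Q_m$, and likewise for $C_\infty$ and $Q$. An extreme ray of a cone is extreme in every subcone containing it. Thus (9) gives (b).

For (c) it suffices to show $Q_m=Q$, since the three cones then coincide. If $\bar s\ge2s_{\min}+2\Delta-1$, then $m\ge s_{\min}\ge f(S)$ for all $S$. If all volumes equal $\Delta$, take a layout of $S$ of width $f(S)$ and group the demands by $\lfloor l_i/\Delta\rfloor$. There are at most $f(S)/\Delta$ groups. The intervals in a group overlap pairwise, so each group $T$ has $f(T)=\Delta\le m$. The constraints of the groups imply the constraint of $S$. ∎

For unit volumes, part (c) is an antiblocking relation, in the sense of Fulkerson [6], with the sets of demands that can be routed disjointly. It yields new facets even when $L=\emptyset$. For example, let $G$ consist of $c\ge2$ internally disjoint paths between two nodes, carrying at least $c+2$ unit demands between these nodes. Then $f(S)=\lceil|S|/c\rceil$, and $(1/c,\dots,1/c)$ is a vertex of $Q$. Hence $c\,l_d\ge\sum_{k\ne d}x_{kd}$ induces a facet for $\bar s\ge s_{\min}+2$.

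### 3.2. Model constraints and clique inequalities

The vector $a=0$ is a vertex of $Q$, or of $Q_m$, exactly when $A=\emptyset$. Theorem 3(b) therefore extends [2, Theorem 6] to arbitrary conflict graphs.

**Corollary 2.** *Under the hypothesis of Theorem 2 for $R=(d,d')$, constraint (3) for the pair $(d,d')$ induces a facet if and only if $d$ and $d'$ have no common neighbor in $G_C$.*

Now let $K\subseteq A$ be a clique of $G_C$, and put $a_k=v(k)$ on $K$ and $a_k=0$ elsewhere. For $R=(d)$, inequality (7) is the *single clique inequality*

$$l_d\ge\sum_{k\in K}v(k)x_{kd}.\tag{10}$$

Unlike [2], we do not require $K\subseteq N(d)$. For $R=(d,d')$ with $dd'\in L$, equations (5) turn (7) into the *double clique inequality*

$$l_d+v(d)+\sum_{k\in K}v(k)(x_{dk}-x_{d'k})\le l_{d'}+(\bar s-v(K))x_{d'd}.\tag{11}$$

**Definition 5.** *A clique $K$* absorbs *a demand $j\notin K$ if $j$ has a route $\pi$ such that the members of $K$ having a route disjoint from $\pi$ have total volume at least $v(j)$.*

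**Theorem 4.** *(a) Let $\bar s\ge s_{\min}+3\Delta-1$. Then (10) induces a facet of $P$ if and only if $K$ absorbs every demand in $D\setminus(K\cup\{d\})$.*

*(b) Let $\bar s\ge s_{\min}+4\Delta-2$ and $dd'\in L$. Then (11) induces a facet of $P$ if and only if $K$ absorbs every demand in $(N(d)\cap N(d'))\setminus K$.*

*Proof.* In both cases (H1) holds, so $m\ge2\Delta-1$. We have $a\in Q$, because $f(S)\ge v(S\cap K)=a(S)$.

Suppose the inequality induces a facet, and let $j\in A\setminus K$. By Theorem 3(b), $a$ is a vertex of $Q$. Hence some set $S\ni j$ satisfies $f(S)=a(S)=v(S\cap K)$. In a layout of $S$ of this width, the intervals of $S\cap K$ fill all slots. The members whose intervals meet $I_j$ have total volume at least $v(j)$, and their routes are disjoint from that of $j$. So $K$ absorbs $j$.

Conversely, suppose $K$ absorbs every $j\in A\setminus K$. For such a $j$, take a route $\pi$ as in Definition 5. Among the members of $K$ that can avoid $\pi$, choose an inclusion-minimal set $T_j$ with $v(T_j)\ge v(j)$. Then $v(T_j)\le v(j)-1+\Delta\le m$.

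Place the members of $T_j$ consecutively from slot 0, on routes avoiding $\pi$, and start $j$ at slot 0 on $\pi$. This shows that $f(T_j\cup\{j\})=v(T_j)=a(T_j\cup\{j\})$. The sets $\{k\}$, $k\in K$, and $T_j\cup\{j\}$, $j\in A\setminus K$, give $|A|$ linearly independent constraints of $Q_m$ that are tight at $a$. Theorem 3(b) completes the proof. ∎

Mirroring, together with the exchange of $x_{ij}$ and $x_{ji}$, is an affine automorphism of $P$, as observed in [2]. So part (a) also holds for the opposite inequality $l_d+v(d)\le\bar s-\sum_{k\in K}v(k)x_{dk}$.

In [2, 8], a clique $K$ *covers* a set if $v(j)\le v(K\setminus N(j))$ for each of its members $j\notin K$. When routes are unique, this is the same as absorbing each such $j$. In general it is weaker, because $j$ may need different routes to avoid different members of $K$.

**Example 1.** Let $G$ have the arcs $12,23,24,35,45,56$. Take unit demands $d,d'$ from 1 to 6, $k_1$ from 3 to 6, and $k_2$ from 4 to 6. Add a demand $j$ of volume 2 from 1 to 5. The only nonadjacent pairs are $jk_1$ and $jk_2$. Thus $\{k_1,k_2,d'\}$ covers $N(d)$, and $\{k_1,k_2\}$ covers $N(d)\cap N(d')$.

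Each route of $j$ avoids only one of $k_1$ and $k_2$, so neither clique absorbs $j$. By Theorem 4, neither inequality induces a facet for large $\bar s$. This is a counterexample to Theorems 7 and 8 of [2].

The next result shows that, unless $\mathrm{P}=\mathrm{NP}$, no condition checkable in polynomial time can replace absorption. The reduction adapts the classical one of Even, Itai and Shamir [5].

**Proposition 2.** *Deciding whether (10) induces a facet is NP-hard, even if $G$ is acyclic, $G_C$ is given, and $\bar s\ge s_{\min}+3\Delta-1$.*

*Proof.* Take a CNF formula with $n$ variables and $h$ nonempty clauses. For $1\le i\le n$, join $u_{i-1}$ to $u_i$ by two paths, one for each literal of variable $i$. The path of a literal contains one marked arc for each clause in which it occurs. Join the heads of all marked arcs to a node $w$, and add an arc $ww'$.

Each clause gives a unit demand with target $w'$, whose source is a new node joined to the tails of the marked arcs of that clause. These demands form a clique $K$. Add a unit demand $d$ from $w$ to $w'$ and a demand $j$ of volume $h$ from $u_0$ to $u_n$. Then $G_C$ consists of the clique $K\cup\{d\}$ and the isolated vertex $j$. Since $s_{\min}\le2h+1$ and $\Delta=h$, we may take $\bar s=5h$.

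A route of $j$ selects one literal of each variable, which we declare false. A clause demand can avoid this route exactly when its clause has a true literal. Thus $K$ absorbs $j$ if and only if the formula is satisfiable. Apply Theorem 4(a). ∎

### 3.3. Tightness of the bounds

Cycles are known to constrain the precedence variables of chromatic scheduling polytopes when slots are scarce [9]. We use the following simple case.

**Lemma 4.** *Let $c_1c_2c_3c_4$ be a cycle of $G_C$ whose demands have volume $\Delta$. If they occupy fewer than $4\Delta$ slots in a feasible solution, then*

$$x_{c_1c_2}+x_{c_2c_3}+x_{c_3c_4}+x_{c_4c_1}=2.\tag{12}$$

*Proof.* Two of the intervals overlap, say those of $c_1$ and $c_3$. Then $c_2$ lies on the same side of both, so $x_{c_1c_2}+x_{c_2c_3}=1$. The same argument applies to $c_4$. ∎

We also need networks whose conflicts cannot be avoided by rerouting. Place some *wires* on consecutive levels, and group consecutive wires into *bundles*. Reverse the order of the bundles by swaps of neighboring wires. Two wires of different bundles are swapped once, and two wires of the same bundle are never swapped.

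The *crossing network* has a column of nodes, one per level, before the first swap and after each swap. A swap of levels $h$ and $h+1$ is represented by a *crossing arc*. Its tail is entered from these two levels of the preceding column, and its head leads to these two levels of the next column. On every other level, an arc joins the two columns. Each wire becomes a path from an *inlet* in the first column to an *outlet* in the last. Wires of the same bundle are disjoint.

**Lemma 5.** *(a) A path from an inlet to an outlet of one bundle shares an arc with every such path of another bundle.*

*(b) The wires of the first bundle can be ordered so that no inlet reaches the outlet of a later wire. The same holds for the last bundle.*

*Proof.* Two paths on different levels keep their strict order in the next column, unless both use the crossing arc. This proves (a).

A wire of the first bundle moves to the larger level in every swap involving it. By induction on the columns, no path from its inlet is ever on a larger level than the wire itself. The last bundle is symmetric. ∎

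**Theorem 5.** *(a) For all $\Delta\ge1$ and $p,q\ge2$, there is an instance with $G_C=K_{p,q}$ such that $\dim P=\dim\mathcal E-\nu$ whenever $s_{\min}+\Delta\le\bar s<s_{\min}+2\Delta$.*

*(b) For every $\Delta\ge2$, there is an instance in which the conclusion of Theorem 4(a) fails for $\bar s=s_{\min}+3\Delta-2$, and that of Theorem 4(b) fails for $\bar s=s_{\min}+4\Delta-3$.*

*Proof.* (a) Take two bundles with $p$ and $q$ wires, and one demand of volume $\Delta$ from the inlet to the outlet of each wire. By Lemma 5(a), $G_C=K_{p,q}$ and $s_{\min}=2\Delta$. For $\bar s<4\Delta$, every 4-cycle satisfies (12). The $\nu=(p-1)(q-1)$ four-cycles through a fixed edge each have an edge of their own, so their equations are independent on $\mathcal E$. Theorem 1 gives equality.

(b) *Construction.* Take four bundles. The second has two wires, carrying demands $c_1,c_3$, and the third has two wires, carrying $c_2,c_4$. These four demands have volume $\Delta$. The first and last bundles each carry a copy of the following gadget.

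The wires of the gadget, in the order of Lemma 5(b), are

$$w,\quad w_0^+,\dots,w_{2\Delta}^+,\quad w_0^-,\dots,w_{2\Delta}^-,\quad\hat w.$$

A new arc $e$ leaves the outlet of $w$. Two new directed paths, the *branches* $\sigma\in\{+,-\}$, start at the head of $e$. Branch $\sigma$ contains arcs $e_0^\sigma,\dots,e_{2\Delta}^\sigma$ in this order, each preceded by one connecting arc. The outlet of $w_t^\sigma$ is joined to the tail of $e_t^\sigma$. The demands are as follows.

| Demand | Volume | Source: inlet of | Target |
|---|---|---|---|
| $d$ | $\Delta$ | $w$ | head of $e$ |
| $k_0$ | $\Delta$ | $\hat w$ | outlet of $\hat w$ |
| $b_1^\sigma,\ b_2^\sigma$ | $\Delta$ | $w$ | head of $e_{2\Delta}^\sigma$ |
| $p_t^\sigma\ \ (0\le t\le2\Delta)$ | $\Delta$ | $w_t^\sigma$ | head of $e_t^\sigma$ |
| $q_t^\sigma\ \ (0\le t<2\Delta)$ | $1$ | $w_0^\sigma$ | head of $e_t^\sigma$ |
| $\bar q_t^\sigma\ \ (0\le t<2\Delta)$ | $1$ | $w_{t+1}^\sigma$ | head of $e_{2\Delta}^\sigma$ |

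Finally, for each of the three groups $\{d,k_0\}$ and $\{p_0^\sigma,p_\Delta^\sigma,p_{2\Delta}^\sigma\}$, add a new arc whose head is joined to the inlets of the group. Move the sources of the group to the tail of this arc. Each group is then a clique. We mark the demands of the second gadget by primes.

By Lemma 5(a), demands of different bundles are adjacent. Every route of $d$ uses $e$, and every route of $p_t^\sigma$ uses $e_t^\sigma$, since these are the only arcs entering their targets. By Lemma 5(b):

- every route of $b_i^\sigma$ uses $e$ and all of branch $\sigma$;
- every route of $q_t^\sigma$ uses $e_0^\sigma,\dots,e_t^\sigma$;
- every route of $\bar q_t^\sigma$ uses $e_{t+1}^\sigma,\dots,e_{2\Delta}^\sigma$.

*The value of $s_{\min}$.* Route every demand along its own wire. Start $p_t^\sigma$ and $\bar q_t^\sigma$ at slot $t$, and $q_t^\sigma$ at slot $t+\Delta$. This lays out these demands in width $3\Delta$. Indeed, on $e_t^\sigma$ the demands $\bar q$ fill $[0,t)$, the demand $p_t^\sigma$ fills $[t,t+\Delta)$, and the demands $q$ fill the rest. The intervals of $p_0^\sigma,p_\Delta^\sigma,p_{2\Delta}^\sigma$ are also disjoint.

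Now place $b_1^-,b_2^-,d,b_1^+,b_2^+$ consecutively in $5\Delta$ slots. Put the layout just described for $\sigma=+$ in the first $3\Delta$ slots, the one for $\sigma=-$ in the last $3\Delta$, and $k_0$ in the first $\Delta$. This lays out the gadget in width $5\Delta$, which equals the volume forced through $e$. Hence $s_{\min}=5\Delta+\Delta+\Delta+5\Delta=12\Delta$.

*Claim.* Let $U$ be the set of slots used by the first gadget in a feasible solution. If $|U|\le6\Delta-2$, then $U$ contains $2\Delta$ consecutive slots immediately before $I_d$ and $2\Delta$ consecutive slots immediately after it. The same holds for the second gadget, its slot set $U'$, and $d'$.

The demands forced through both $e_t^\sigma$ and $e_{t+1}^\sigma$ include $b_1^\sigma,b_2^\sigma$ and $2\Delta-1$ unit demands. If the intervals of $p_t^\sigma$ and $p_{t+1}^\sigma$ were disjoint, we would get $|U|\ge6\Delta-1$. So they overlap, and the intervals of $p_0^\sigma,\dots,p_{2\Delta}^\sigma$ have as their union an interval $J^\sigma\subseteq U$. It has at least $3\Delta$ slots, since $p_0^\sigma,p_\Delta^\sigma,p_{2\Delta}^\sigma$ form a clique.

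The interval $J^\sigma$ avoids the intervals of $b_1^\sigma$ and $b_2^\sigma$. It meets each of those of $d$, $b_1^{-\sigma}$ and $b_2^{-\sigma}$, since otherwise $|U|\ge6\Delta$. Therefore no $b_i^\sigma$ lies between $d$ and $b_j^{-\sigma}$, and all slots between $d$ and $b_j^{-\sigma}$ belong to $U$. As this holds for both signs, $b_1^+,b_2^+$ lie on one side of $d$ and $b_1^-,b_2^-$ on the other. The claim follows.

*The inequalities.* Consider (11) with $K=\{k_0,k_0',c_1,c_2\}$, and (10) with the clique $K\cup\{d'\}$. Every demand outside $K\cup\{d,d'\}$ can be routed disjointly from the member of $K$ in its own bundle, which has volume $\Delta$. So both absorption conditions hold.

If (10) is tight in a feasible solution, its clique fills all slots before $I_d$. If (11) is tight, the proof of Proposition 1 leaves two cases. Either $d\prec d'$ and $K$ fills all slots between them, or $K$ fills all slots after $I_d$ and all slots before $I_{d'}$.

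No demand of another bundle uses a slot of $U$, and $k_0$ uses only $\Delta$ slots. By the claim, tightness of (10) therefore forces $|U|\ge6\Delta-1$. Likewise, tightness of (11) forces $|U|,|U'|\ge6\Delta-1$. In every solution, $|U'|\ge5\Delta$.

Take $\bar s=15\Delta-2$ for (10) and $\bar s=16\Delta-3$ for (11). In either case, a tight solution leaves at most $4\Delta-1$ slots for $c_1,\dots,c_4$. By Lemma 4, the induced face satisfies (12).

Since $\Delta\ge2$, we have $\bar s\ge s_{\min}+2\Delta$, so $\operatorname{aff}P=\mathcal E$. If the face were a facet, then on $\mathcal E$ equation (12) would be a multiple of the equation defining the face. The variable $l_d$ is unrestricted in $\mathcal E$ and occurs only in the latter equation, so the multiplier would be zero. But (12) does not hold throughout $\mathcal E$, a contradiction. ∎

## 4. Concluding remarks

With enough slots, the facets of $P$ containing $F_R$ are determined by the minimum widths $f(S)$ of sets of demands. The conflict graph records only pairwise obstructions, which explains why covering cliques do not carry over unchanged from interval coloring. The width inequalities with $R=(d)$ do not require knowledge of $L$, and they can induce facets when $L$ is empty.

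Several questions remain open. For unequal volumes and $\bar s<2s_{\min}+2\Delta-1$, Theorem 3 gives the form of all facets containing $F_R$ under its hypothesis, but not a complete list of their coefficients. We have not treated the range $\bar s<s_{\min}+\Delta$, or facets involving the routing variables. It would also be useful to identify classes of vertices of $Q$ that can be separated efficiently.
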